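# Parallel Boulevard Boosting Freezes When Its Trees Adapt

Claude

*Autonomous unpublished manuscript*

## Abstract

Fang, Tan and Hooker (2025) obtain confidence intervals for gradient boosting from BRAT-P. This algorithm grows $K$ columns of trees in parallel, fits each new tree to the residuals of the other columns, and averages within columns. If tree structures ignore the residuals, all columns share one kernel and the ensemble converges to a kernel ridge regression. We ask whether the columns still agree when structures are chosen by how well they fit.

For softmax trees with inverse temperature $\beta$, we prove that BRAT-P converges almost surely on every dataset, and that its limit obeys an exclusion principle between columns. As a consequence the ensemble *freezes*: for almost every response vector, as $\beta$ grows, each column collapses onto one tree and the limit approaches unpenalized least squares on $K$ trees. On binned features, agreement gives way to freezing already at $\beta\asymp 1/n$. With stumps on one continuous feature and $n\beta\gg\log n$, the limit is close to a staircase with at most $2K$ jumps, whatever the responses. In a balanced sparse additive model, freezing performs best subset selection and yields a central limit theorem. There the built-in intervals are too narrow by the factor $K/(2K-1)$, and a column-wise correction restores nominal coverage.

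## 1 Introduction

Gradient boosting (Friedman, 2001) is a default method for regression on tabular data, yet it carries no measure of its own uncertainty. Zhou and Hooker (2022) showed that averaging the trees, a scheme called Boulevard, makes boosting converge to a kernel ridge regression (KRR) with asymptotically normal predictions. Fang et al. (2025) built a toolkit for inference on this idea. Their parallel algorithm, BRAT-P, arranges the trees in $K$ columns and leaves a tree's own column out of its residuals. Unlike Boulevard, it needs no final rescaling.

The theory for BRAT-P assumes that tree structures are eventually drawn from one fixed distribution. All columns then have the same kernel, and the intervals estimate it by pooling all trees. In practice a tree is chosen to fit its residuals, and each column sees different residuals. This raises a question specific to the leave-one-out design: *if every column chooses its own trees, do the columns still agree?*

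Unless the trees are almost blind to the data, they typically do not. Suppose a column hesitates between two trees and happens to use the first slightly more often. The other columns adjust to complement the first tree, which makes it a better choice than before. We show that this feedback removes the averaging that Boulevard relies on.

**Other literature.** Fang et al. (2026) study a leave-one-out scheme with one column per feature, again under non-adaptivity. For sequential boosting, Ustimenko et al. (2023) show that randomized adaptive splits can still give a KRR limit. Dombry and Duchamps (2024, 2026) develop limit theorems for boosting with softmax splits. We know of no earlier limit theorem for leave-one-out boosting with residual-dependent structures.

Our analysis views BRAT-P as stochastic fictitious play in a game with identical interests. In finite games with hyperbolic rest points, such play converges to a stable rest point (Hofbauer and Sandholm, 2002), and mixed equilibria are typically unstable (Hofbauer and Hopkins, 2005). Swenson and Poor (2019) deduce nearly pure limits for almost all two-action potential games at sufficiently low temperature. These results do not apply here. Leaf values form an unbounded continuum of actions, rest points are never isolated, and the payoffs are not generic.

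The fixed points also have the form of mean-field approximations to a sum-of-trees model (Chipman et al., 2010), as in the sum of single effects of Wang et al. (2020). Symmetry breaking in other mean-field problems is studied by Ghorbani et al. (2019).

**Theoretical contributions.**

1. *Convergence and exclusion.* BRAT-P with softmax trees converges without honesty, non-adaptivity or truncation. The sensitivities of any two columns multiply to at most one (Theorem 1).
2. *Freezing.* The columns agree at high temperature. At low temperature the limit is least squares on $K$ trees, up to an explicit squared error of order $1/\beta$ (Theorem 2).
3. *Staircases.* For stumps, a form of freezing holds for every response vector (Theorem 3).
4. *Subset selection.* For orthogonal trees, the columns select the best $K$ from any initialization (Theorem 4).

**Methodological contributions.** We give intervals that keep the column kernels separate. In a sparse additive model they have asymptotically exact coverage, while the pooled 95% intervals cover between 67% and 81% (Corollary 2).

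## 2 Setup

We observe features $x_1,\dots,x_n\in[0,1]^d$ and responses $y\in\mathbb R^n$. A function is identified with its vector of training values. The norm $\|\cdot\|$ is the unnormalized Euclidean norm, and $\Pi_W$ is the orthogonal projection onto $W$.

**Regression trees and tree structure.** Let $\mathcal T$ be any finite set of tree structures whose leaves all contain training points. The structure vector $s(x)$ puts equal weights, summing to one, on the training points in the leaf of $x$. The structure matrix $S$ has rows $s(x_i)^\top$. It is the orthogonal projection onto vectors that are constant on leaves, and we use $S$ to name the structure too.

Write $H$ for the sum of the ranges of these matrices, $m=\dim H\le n$, and $V_0$ for the intersection of the ranges. Fix a distribution $\pi$ with full support on $\mathcal T$, and let $\Lambda=\max_S\log(1/\pi(S))$.

**Definition 1 (Softmax trees).** Let $\beta>0$ and $\xi\in(0,1]$. To fit a tree to targets $z\in\mathbb R^n$, draw a structure from
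$$\pi_z(S)\propto\pi(S)\exp\big(-\tfrac\beta2\|(I-S)z\|^2\big).$$
Then keep each training point independently with probability $\xi$. Each leaf predicts the mean of its kept targets, or of all its targets if none is kept.

**Adaptivity.** The endpoint $\beta=0$ is the non-adaptive setting, and $\beta\to\infty$ gives the least squares tree. For stumps and uniform $\pi$, the rule is CART with Gumbel noise of scale $2/\beta$ added to the gains. Gains are typically of order $n$, so $n\beta\to\infty$ only asks that this noise be small relative to them.

With expectations under $\pi_z$, define
$$\bar S(z)=\mathbb E[S],\qquad \Sigma(z)=\operatorname{Cov}(Sz),\qquad J(z)=\bar S(z)+\beta\,\Sigma(z).$$
The mean tree is $\bar S(z)z$, and the *sensitivity* $J(z)$ is its Jacobian.

## 3 The Algorithm

Fix $K\ge2$. The first round of BRAT-P produces trees $t^{(1)}_1,\dots,t^{(1)}_K$ with structures in $\mathcal T$. Fang et al. (2025) use ordinary boosting for this round; we allow any choice and condition on it. For $b\ge1$, set
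$$f_k^{(b)}=\frac1b\sum_{s=1}^b t_k^{(s)},\qquad z_k^{(b)}=y-\sum_{l\ne k}f_l^{(b)},\tag{1}$$
and fit $t_k^{(b+1)}$ to $z_k^{(b)}$, independently over $k$. The predictor is $\sum_kf_k^{(b)}$. We write $\widehat f$ for its limit as $b\to\infty$, $\widehat y$ for the fitted values, and $r=y-\widehat y$.

For non-adaptive trees with mean structure matrix $\bar S$, their limit is
$$\widehat y=\big(I+(K-1)\bar S\big)^{-1}K\bar S\,y.\tag{2}$$
We show in Section 5 that with softmax trees each column has its own limiting distribution $\pi_k=\pi_{z_k}$. Write $\bar s_k(x),\bar S_k,\Sigma_k,J_k$ for the corresponding quantities. The limit solves
$$f_k=\bar S_kz_k,\quad\text{or equivalently}\quad (I-\bar S_k)z_k=r,\qquad k=1,\dots,K.\tag{3}$$
If the kernels $\bar S_k$ coincide, summing over $k$ gives (2).

## 4 Statistical Inference for Parallel Boosting

We consider intervals $\widehat f(x)\pm z_{1-\alpha/2}\,\widehat\sigma\|w(x)\|$ for a weight vector $w(x)$, in the limit of infinitely many rounds.

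**Pooled intervals.** Fang et al. (2025) average the structure matrices of all trees. In the limit this gives
$$w^P(x)=K\big(I+(K-1)\bar S\big)^{-1}\bar s(x),\qquad \bar S=\frac1K\sum_k\bar S_k,\quad \bar s=\frac1K\sum_k\bar s_k.$$
When the columns disagree, these need not be the weights that produce the prediction.

**Column-wise intervals.** Suppose $V_0$ consists of the constants, and let $R_k$ be the pseudoinverse of $I-\bar S_k$. By (3), the vectors $z_k-R_kr$ are constant, and the constants sum to the mean of $y$. Solving for $r$ gives $\widehat f(x)=\langle w^C(x),y\rangle$, where
$$w^C(x)=\frac1n\mathbf 1+\Big(I+\sum_l\bar S_lR_l\Big)^{-1}\sum_kR_k\,\bar s_k(x).\tag{4}$$
This is the backfitting formula of Buja et al. (1989), which Fang et al. (2026) use for kernels assigned to different features in advance. Here it is needed even though all columns run the same learner.

## 5 Theoretical Guarantees

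**Finite-sample convergence.** The first result makes no assumption on the data.

**Theorem 1 (Convergence and Exclusion).** *Almost surely, the columns $f_k^{(b)}$ converge to a possibly random solution of (3). The empirical distribution of the structures used in a round converges to $\pi_1\otimes\dots\otimes\pi_K$. Moreover,*
$$\big\|J_k^{1/2}J_l^{1/2}\big\|_{\rm op}\le1\qquad\text{for all }k\ne l.\tag{5}$$

The proof is in Appendix A. One difficulty is that large trees in different columns can cancel, so the training loss does not bound the iterates. Another is that the algorithm's noise can be degenerate; we show that it still excites every unstable direction.

For non-adaptive trees, (5) holds automatically. For adaptive trees it gives $\|\Sigma_k^{1/2}\bar S_l\Sigma_k^{1/2}\|_{\rm op}\le1/\beta$. Thus the trees of one column can barely vary in any direction that another column can fit.

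**Freezing.** Call $W=\operatorname{ran}S_1+\dots+\operatorname{ran}S_K$ the *span* of $K$ structures, so that $\Pi_Wy$ is least squares on their leaves. We need two constants.

- Let $\kappa\in(0,1]$ be a lower bound on the nonzero eigenvalues of all sums $S_1+\dots+S_K$.
- Let $\Delta$ be the least difference between the values of $\|y-\Pi_Wy\|^2$ at distinct spans. If there is only one span, set $\Delta=\|y\|^2$.

Distinct spans give distinct quadratic forms, so $\Delta>0$ for Lebesgue almost every $y$.

**Theorem 2 (Agreement and Freezing).** *For $y\ne0$, the following hold almost surely.*

*(a) There is $c>0$, depending only on $K$ and the structure matrices, such that $\beta\|y\|^2\le c$ implies $\pi_1=\dots=\pi_K$.*

*(b) For any $\beta$, if $\pi_1=\dots=\pi_K$, then $\min_S\|\widehat y-S\widehat y\|^2\le K^2m/\beta$.*

*(c) Suppose $\Delta>0$, and put $\Gamma=2K\Lambda+2K^2m/\kappa$. There is a span $W_*$ such that rounds with any other span have limiting frequency at most $2\Gamma/(\beta\Delta)$, and*
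$$\|\widehat y-\Pi_{W_*}y\|^2+\sum_{k=1}^K\operatorname{tr}\Sigma_k\le\frac{5\Gamma\|y\|^2}{\beta\Delta}.\tag{6}$$

**Corollary 1 (Binned Features).** *Let the data be i.i.d. with square integrable responses. Fix $K,\mathcal T,\pi$, and suppose each cell in the common refinement of $\mathcal T$ has positive probability.*

*There is $c'>0$ such that, if $n\beta\le c'$, the columns agree with probability tending to one. For almost every vector of population cell means, the left side of (6), divided by $n$, is $O_p(1/(n\beta))$.*

**Understanding the result.** The quantity $\operatorname{tr}\Sigma_k$ is the long-run variance of the trees in column $k$, apart from subsampling noise in their leaf values. So (6) says that each column nearly repeats one tree and that the ridge penalty has disappeared.

The frozen model is also locally optimal. By (7) below, replacing a column by any single tree lowers the residual sum of squares by at most $2\Lambda/\beta$.

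Part (b) needs no gap condition. It shows that at low temperature the columns can share a distribution only if the whole ensemble is essentially one tree.

**Stumps with continuous splits.** The gap $\Delta$ can be tiny when every cut point is allowed. For stumps we can avoid it. Let $S_0$ project onto the constants, and let $p_{kj}$ be the probability under $\pi_k$ of splitting on feature $j$. The contribution of column $k$ to that feature is
$$f_{kj}=\mathbb E_{\pi_k}\big[(S-S_0)z_k\,\mathbf 1\{S\text{ splits on }j\}\big].$$

**Theorem 3 (Staircase Limits).** *Let $\mathcal T$ consist of stumps with at least $\nu n$ points in each leaf. For every $y$, almost surely, the following holds for all $k\ne l$ and every feature $j$ used by $\mathcal T$. There is a step function $g$ of feature $j$, with at most two jumps, such that*
$$\frac1n\|f_{kj}-g\|_1\le\frac{9\sqrt\Lambda+8\nu^{-1}\sqrt{p_{kj}/p_{lj}}}{\sqrt{n\beta}}.$$
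*In particular, suppose $d=1$ and $\pi$ is uniform over the at most $n$ admissible cuts. Then $\widehat y$ is within mean absolute distance $K(9\sqrt{\log n}+8/\nu)/\sqrt{n\beta}$ of a step function with at most $2K$ jumps.*

For fixed $K$ and $n\beta\gg\log n$, averaging infinitely many stumps therefore produces no smoothing, however smooth the regression function is.

**Subset selection.** With orthogonal trees we can identify the frozen model.

**Theorem 4 (Best Subset Selection).** *Let $\pi$ be uniform on $d>K$ structures with matrices $S_0+Q_j$, where the $Q_j$ are nonzero and $Q_iQ_j=0$ for $i\ne j$. Order them so that $a_j=\|Q_jy\|$ is nonincreasing. Put $\delta=\min_{j\le K}(a_j-a_{j+1})$ and $\varepsilon=e^{-\beta\delta^2/8}$, and suppose*
$$\beta\delta^2\ge\max\{16K^2,\ 8\log d\}.$$
*Then almost surely, after relabeling the columns, $\pi_k$ gives mass at least $1-\varepsilon$ to structure $k$. Moreover,*
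$$\widehat y=S_0y+\sum_j\theta_jQ_jy,\qquad\sum_j\big|\theta_j-\mathbf 1\{j\le K\}\big|\le3K\varepsilon.$$

By contrast, non-adaptive trees give the ridge shrinkage $\theta_j=K/(K+d-1)$ for every $j$.

**A central limit theorem.** We apply Theorem 4 to a nonparametric model with as many active features as columns.

**Assumption 1 (Balanced Sparse Additive Model).**

- The responses are $y_i=f^\star(x_i)+\epsilon_i$, with i.i.d. centered sub-Gaussian noise of variance $\sigma^2>0$.
- The function $f^\star(x)=\sum_{j\le K}g_j(x^{(j)})$ is fixed. The $g_j$ are Lipschitz, with distinct positive variances under the uniform distribution.
- Each of $d=d_n>K$ features is cut into $L=L_n$ bins of equal length, with $n/L^3\to0$. For any two features, each pair of bins contains $n/L^2$ design points.
- $\mathcal T$ has one tree per feature, whose leaves are that feature's bins, and $\pi$ is uniform.

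Orthogonal arrays give such designs, for example with $L$ prime, $n=L^2$ and $d\le L+1$.

**Corollary 2 (Central Limit Theorem and Coverage).** *Under Assumption 1, if $n\beta/\log n\to\infty$, then at any test point $x$,*
$$\frac{\widehat f(x)-f^\star(x)}{\|w^C(x)\|}\xrightarrow{d}\mathcal N(0,\sigma^2),\qquad\frac{\|w^P(x)\|}{\|w^C(x)\|}\xrightarrow{p}\frac{K}{2K-1}.$$
*With any consistent $\widehat\sigma$, the column-wise interval has limiting coverage $1-\alpha$. The pooled interval has limiting coverage $2\Phi\big(\frac{K}{2K-1}z_{1-\alpha/2}\big)-1$.*

| Columns $K$ | 2 | 4 | 16 | $\to\infty$ |
|---|---|---|---|---|
| Limiting coverage of the pooled 95% interval | 80.9% | 73.7% | 68.8% | 67.3% |

Bias and selection error are both negligible in this model, so the loss comes entirely from pooling. This does not contradict Fang et al. (2025), whose theorems assume non-adaptive trees.

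The loss is not an artifact of softmax selection. With least squares trees, $\xi=1$ and a warm start at unit learning rate, column $k$ takes structure $k$ in the first round and never leaves it. The same limits follow.

## 6 Conclusions and Further Work

With non-adaptive trees, $K$ acts as a ridge parameter in BRAT-P. With sufficiently adaptive trees, it is the number of trees in the fitted model, and kernels should be estimated column by column.

Our results have three limitations. They take the number of rounds to infinity and give no rate in it. Deep trees are drawn as a whole and subsampling affects only leaf values, so greedy CART on subsamples is not covered. Finally, coverage is proved only under Assumption 1; in general $W_*$ is selected from the data, and inference must account for that selection.

## Appendix A: Finite Sample Convergence

In this appendix the data are fixed, and constants $c,C$ may depend on them.

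### A.1 The potential

Define
$$\phi(z)=\frac1\beta\log\sum_S\pi(S)e^{\beta\|Sz\|^2/2},\qquad\chi(z)=\tfrac12\|z\|^2-\phi(z)\ge0.$$
Then $\nabla\phi(z)=\bar S(z)z$ and $\nabla^2\phi=J$. We also have
$$\mathbb E_{\pi_z}\|(I-S)z\|^2\le2\chi(z)\le\min_S\|(I-S)z\|^2+2\Lambda/\beta.\tag{7}$$
The difference in the first inequality is $2\beta^{-1}\mathrm{KL}(\pi_z\|\pi)$, and the second keeps one term of the sum.

From $\|(I-S)z\|^2\le2\|(I-S)g\|^2+2\|z-g\|^2$ and Jensen's inequality,
$$\chi(z)\le2\chi(g)+\|z-g\|^2.\tag{8}$$

The function $\phi$ depends only on $\Pi_Hz$. On $H$ its Hessian is positive definite, and by Jensen's inequality it grows quadratically. So $\nabla\phi$ is an analytic diffeomorphism of $H$, and the convex conjugate $\phi^*$ is analytic on $H$.

For $f\in H^K$, write $(Nf)_k=\sum_{l\ne k}f_l$ and $z_k=y-(Nf)_k$. Define the drift and the potential
$$h_k(f)=\nabla\phi(z_k)-f_k,\qquad F(f)=\tfrac12\Big\|y-\sum_kf_k\Big\|^2+\sum_k\Big(\phi^*(f_k)-\tfrac12\|f_k\|^2\Big).$$
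This is the analogue of the perturbed potential of Hofbauer and Sandholm (2002). Since $\phi^*(g)\ge\|g\|^2-\phi(g)$,
$$F(f)\ge\tfrac12\Big\|y-\sum_kf_k\Big\|^2+\sum_k\chi(f_k).\tag{9}$$

We have $\nabla_kF=\nabla\phi^*(f_k)-\Pi_Hz_k$. Hence $h_k=-\widetilde J_k\nabla_kF$, where $\widetilde J_k$ is the average of $J$ on the segment joining these two points. On compact sets, therefore,
$$\langle\nabla F,h\rangle\le-c\|\nabla F\|^2,\qquad\|h\|\le C\|\nabla F\|.\tag{10}$$

A fitted tree equals $Sz+\zeta$, where $\zeta$ is the subsampling noise. Symmetry within leaves gives $\mathbb E[\zeta\mid S]=0$. Each entry of $\zeta$ is an average of entries of $(I-S)z$, so $\|\zeta\|^2\le n\|(I-S)z\|^2$. With $\gamma_b=1/(b+1)$ and $r^{(b)}=y-\sum_kf_k^{(b)}$,
$$f_k^{(b+1)}-f_k^{(b)}=\gamma_b\Big(r^{(b)}-(I-S_k^{(b+1)})z_k^{(b)}+\zeta_k^{(b+1)}\Big)=\gamma_b\Big(h_k(f^{(b)})+e_k^{(b+1)}\Big).\tag{11}$$
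This defines martingale differences $e^{(b)}$. Let $M_b=\sum_{s=2}^be^{(s)}$ and $g^{(b)}=f^{(b)}-M_b/b$. Write $\mathbb E_b$ for expectation given the first $b$ rounds.

**Lemma 1.** *The sequence $V_b=F(g^{(b)})+b^{-3/2}\|M_b\|^2$, $b\ge1$, is bounded almost surely and in expectation. Moreover,*
$$\|f^{(b)}-g^{(b)}\|^2\le b^{-1/2}V_b,\qquad\|r^{(b)}\|^2+\sum_k\mathbb E_b\|(I-S_k^{(b+1)})z_k^{(b)}\|^2\le CV_b.\tag{12}$$

*Proof.* Drop the superscript $b$. The first bound is immediate. Together with (9), it gives $\|r\|^2\le CV_b$. Since $z_k-g_k=r+f_k-g_k$, (7)–(9) give the rest of (12).

Put $\tau_k=\nabla\phi(z_k)$. Then $g^{(b+1)}=g+\gamma_b(\tau-g)$. By (11) and (12),
$$\|\tau-g\|^2+\mathbb E_b\|e^{(b+1)}\|^2\le CV_b.$$
By convexity and $\nabla\phi^*(\tau_k)=\Pi_Hz_k$,
$$\phi^*(g_k^{(b+1)})-\phi^*(g_k)\le\gamma_b\big(\phi^*(\tau_k)-\phi^*(g_k)\big)\le\gamma_b\langle z_k,\tau_k-g_k\rangle.$$
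The rest of $F$ is quadratic, with Hessian $N$ and gradient $(Ng)_k-y$ at $g$. Hence
$$F(g^{(b+1)})-F(g)\le-\gamma_b\langle N(f-g),\tau-g\rangle+K\gamma_b^2\|\tau-g\|^2\le Cb^{-5/4}V_b.$$
It follows that $\mathbb E_bV_{b+1}\le(1+Cb^{-5/4})V_b$. After division by a convergent product, $V_b$ is a nonnegative supermartingale. ∎

### A.2 Bounding the columns

The potential does not control cancellation between columns, so we build a second Lyapunov function. The phenomenon is akin to the boundedness of products of affine projections (Meshulam, 1996).

Write $\mathbf S=\operatorname{diag}(S_1,\dots,S_K)$ and $Z_0=\{v\in H^K:\sum_kv_k=0\}$. Let $\mathcal Z$ consist of $Z_0$ and its intersections with any collection of spaces $\operatorname{ran}\mathbf S$. This family is finite, so there is $\rho>0$ with
$$\|(I-\mathbf S)v\|\ge\rho\operatorname{dist}(v,Z\cap\operatorname{ran}\mathbf S)\qquad\text{for all }\mathbf S,\ Z\in\mathcal Z,\ v\in Z.$$
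Given $R>0$, set $c_{\dim Z_0}=0$ and $c_{j-1}=c_j+4\rho^{-2}(R+\sqrt{c_j})^2$. Each $c_j$ is proportional to $R^2$. Define
$$U(x)=\max_{Z\in\mathcal Z}\big\{\|\Pi_Zx\|^2+c_{\dim Z}\big\},\qquad x\in Z_0.$$

**Lemma 2.** *Let $x\in Z_0$ and $\|z-x\|\le R$. Let $Z$ attain the maximum in $U(x)$, and put $v=\Pi_Zx$. Then $\|z-v\|\le R+\sqrt{c_0}$. For every $\mathbf S$ we have $\langle v,(I-\mathbf S)z\rangle\ge0$, with equality only if $Z\subseteq\operatorname{ran}\mathbf S$.*

*Proof.* Let $j=\dim Z$. Comparing $Z$ with $Z_0$ gives $\|x-v\|^2\le c_j$, so $\|z-v\|\le R+\sqrt{c_j}$.

If $Z\subseteq\operatorname{ran}\mathbf S$, the inner product is zero. Otherwise compare $Z$ with $Z'=Z\cap\operatorname{ran}\mathbf S$:
$$\operatorname{dist}(v,Z')^2=\|\Pi_Zx\|^2-\|\Pi_{Z'}x\|^2\ge c_{j-1}-c_j.$$
Thus $\|(I-\mathbf S)v\|\ge2(R+\sqrt{c_j})>\|z-v\|$, and
$$\langle v,(I-\mathbf S)z\rangle\ge\|(I-\mathbf S)v\|\big(\|(I-\mathbf S)v\|-\|z-v\|\big)>0.\qquad∎$$

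**Lemma 3.** *Almost surely, $f^{(b)}$ is bounded.*

*Proof.* By Lemma 1 and $\sum_b\gamma_b^2<\infty$, the martingale $\sum_s\zeta^{(s)}/s$ converges and $\gamma_b(I-\mathbf S^{(b+1)})z^{(b)}\to0$ almost surely. Put
$$x_b=\Pi_{Z_0}\Big(f^{(b)}-\sum_{s=2}^b\zeta^{(s)}/s\Big).$$
Vectors with equal blocks are orthogonal to $Z_0$, so (11) gives
$$x_{b+1}-x_b=-\gamma_b\Pi_{Z_0}(I-\mathbf S^{(b+1)})z^{(b)}.$$

All blocks of $z^{(b)}-f^{(b)}$ equal $r^{(b)}$, and all blocks of $f^{(b)}-\Pi_{Z_0}f^{(b)}$ equal $(y-r^{(b)})/K$. Both are bounded by Lemma 1. So almost every path has a finite $R$ such that, for all $b$, the segment $[x_b,x_{b+1}]$ lies within $R$ of $z^{(b)}$.

Use this $R$ in $U$. The right derivative of $U$ along the segment is the largest value of $2\langle\Pi_Zx,x_{b+1}-x_b\rangle$ over maximizing $Z$. It is nonpositive by Lemma 2. Hence $\|x_b\|^2\le U(x_b)\le U(x_1)$. ∎

### A.3 Convergence to a point

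We use Łojasiewicz's (1965) inequality: near any point $p$, an analytic $F$ satisfies $|F-F(p)|^\vartheta\le C\|\nabla F\|$ for some $\vartheta\in[1/2,1)$. Its use in stochastic approximation follows Tadić (2015).

**Lemma 4.** *Almost surely, $f^{(b)}$ converges to a zero of $h$.*

*Proof.* Fix a path on which Lemmas 1 and 3 hold. Then
$$g^{(b+1)}-g^{(b)}=\gamma_b\big(h(g^{(b)})+O(b^{-1/4})\big).$$
By (10) and Young's inequality,
$$F(g^{(b+1)})\le F(g^{(b)})-c\gamma_b\|\nabla F(g^{(b)})\|^2+Cb^{-3/2}.$$

Let $u_b=\|\nabla F(g^{(b)})\|+b^{-1/4}$. For large $C'$, the sequence $F(g^{(b)})+C'b^{-1/2}$ decreases by at least $c\gamma_bu_b^2$ at step $b$. Let $a_b>0$ be its excess over its limit.

Cover the compact set of limit points of $g^{(b)}$ by finitely many Łojasiewicz neighborhoods. Since $\vartheta\ge1/2$, this gives $a_b^\vartheta\le Cu_b$ for large $b$. By concavity,
$$a_b^{1-\vartheta}-a_{b+1}^{1-\vartheta}\ge(1-\vartheta)a_b^{-\vartheta}(a_b-a_{b+1})\ge c\gamma_bu_b.$$
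So $\sum_b\gamma_bu_b<\infty$, and the path $g^{(b)}$ has finite length. Its limit is critical because $\sum_b\gamma_b=\infty$. The sequence $f^{(b)}$ has the same limit by (12). ∎

### A.4 Proof for Theorem 1

Let $\mathbf J=\operatorname{diag}(J_1,\dots,J_K)$, acting on $H^K$. The Jacobian $Dh=-I-\mathbf JN$ is similar to the symmetric matrix $-I-\mathbf J^{1/2}N\mathbf J^{1/2}$. Call a zero of $h$ *unstable* if this matrix has a positive eigenvalue.

The next lemma follows the approach of Pemantle (1990) and Brandière and Duflo (1996). We give a proof because our zeros are not isolated.

**Lemma 5.** *Each unstable zero $p$ has an open neighborhood in which $f^{(b)}$ eventually stays with probability zero.*

*Proof.* **The noise excites unstable directions.** Suppose $Dh(p)^\top\ell=\lambda\ell$ with $\ell\ne0$, and $\Sigma_k\ell_k=0$ for all $k$. Then $w=\mathbf J\ell$ has blocks $\bar S_k\ell_k$. Since $N\succeq-I$ and $\bar S_k^2\preceq\bar S_k$,
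$$(1+\lambda)\langle\ell,w\rangle=-\langle w,Nw\rangle\le\|w\|^2\le\langle\ell,w\rangle.$$
As $\langle\ell,w\rangle>0$, we get $\lambda\le0$. So every left eigenvector with a positive eigenvalue has $\sum_k\ell_k^\top\Sigma_k\ell_k>0$.

On the other hand, the columns draw their trees independently and $\mathbb E[\zeta\mid S]=0$. So for any $\ell$,
$$\mathbb E_b\langle\ell,e^{(b+1)}\rangle^2\ge\sum_k\ell_k^\top\Sigma(z_k^{(b)})\ell_k.\tag{13}$$

**Coordinates.** Take linear coordinates $(u,w)$ centered at $p$ that diagonalize $Dh(p)$, with $u$ carrying the positive eigenvalues. The center-stable manifold theorem (Kelley, 1967) gives a $C^2$ map $\Theta$, with $\Theta(0)=0$ and $D\Theta(0)=0$, such that $h$ is tangent to $\{u=\Theta(w)\}$ near $p$.

Let $\eta=u-\Theta(w)$. The $C^1$ function $D\eta\,h$ vanishes where $\eta$ does. It therefore equals $A(f)\eta$, where $A$ is continuous and $A(p)$ is diagonal with positive entries.

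Put $\omega=D\eta(f^{(b)})e^{(b+1)}$. By continuity and (13), there are a bounded open neighborhood $\mathcal O$ of $p$ and constants $\lambda,c,B>0$ such that, while $f^{(b)}\in\mathcal O$,
$$\langle v,Av\rangle\ge\lambda\|v\|^2\ \text{ for all }v,\qquad\mathbb E_b\|\omega\|^2\ge c,\qquad\|\omega\|\le B.$$

**Growth.** Let $v_b=\sqrt b\,\eta(f^{(b)})$. While $f^{(b)}\in\mathcal O$ and $b$ is large, we have $\|v_b\|^2=O(b)$ and
$$v_{b+1}-v_b=\gamma_b\big(A+\tfrac12I\big)v_b+\sqrt{\gamma_b}\,\omega+O(\gamma_b^{3/2}).$$
Let $G(v)=\log(a+\|v\|^2)$ with $a=2B^2/\lambda$. Its derivatives of order $j=1,2,3$ are $O((1+\|v\|)^{-j})$, and
$$\tfrac12\omega^\top\nabla^2G(v)\,\omega=\frac{\|\omega\|^2}{a+\|v\|^2}-\frac{2\langle v,\omega\rangle^2}{(a+\|v\|^2)^2}\ge\frac{\|\omega\|^2-\lambda\|v\|^2}{a+\|v\|^2}.$$
Taylor's theorem now gives
$$\mathbb E_bG(v_{b+1})-G(v_b)\ge\gamma_b\,\frac{(1+\lambda)\|v_b\|^2+c}{a+\|v_b\|^2}-O(\gamma_b^{3/2}).\tag{14}$$

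The centered increments of $G(v_b)$, counted only while $f^{(b)}\in\mathcal O$, are $O(b^{-1/2})$. Since $\sum_b1/(b\log^2b)<\infty$, martingale convergence and Kronecker's lemma show that their partial sums are $o(\log b)$ almost surely.

Suppose the path eventually stays in $\mathcal O$. The fraction in (14) is bounded below by a positive constant, so summing gives $\|v_b\|\to\infty$. The fraction then tends to $1+\lambda$, and summing again gives $G(v_b)\ge(1+\lambda-o(1))\log b$. This contradicts $\|v_b\|^2=O(b)$. ∎

*Proof of Theorem 1.* Lemma 4 gives convergence to a solution of (3). Countably many of the neighborhoods in Lemma 5 cover all unstable zeros. So the limit almost surely satisfies $I+\mathbf J^{1/2}N\mathbf J^{1/2}\succeq0$. Its principal submatrix for columns $k,l$ has identity diagonal blocks and off-diagonal block $J_k^{1/2}J_l^{1/2}$. This proves (5).

The conditional law of a round's structures converges to $\bigotimes_k\pi_k$, and the strong law for bounded martingale differences gives the claim about frequencies. The same law shows that the average subsampled structure vector of column $k$ tends to $\bar s_k(x)$, and that $\widehat f(x)=\sum_k\langle\bar s_k(x),z_k\rangle$. ∎

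## Appendix B: Agreement and Freezing

### B.1 Proof for Theorem 2

**Part (a).** By (3), $\langle r,f_k\rangle=z_k^\top(I-\bar S_k)\bar S_kz_k\ge0$. Hence $\|r\|\le\|y\|$.

Let $x=\Pi_{Z_0}z$. All blocks of $z-x$ equal $(y+(K-1)r)/K$, so Lemma 2 applies with $R=\sqrt K\|y\|$. For the resulting $v\in Z$ and $\mathbf S\sim\bigotimes_k\pi_k$,
$$\mathbb E\langle v,(I-\mathbf S)z\rangle=\sum_k\langle v_k,r\rangle=0.$$
Every $\mathbf S$ has positive probability, so the equality case of Lemma 2 gives $v\in V_0^K$. Therefore $\operatorname{dist}(z_k,V_0)\le C_1\|y\|$, where $C_1$ depends only on $K,m,\rho$.

For any $u,z'\in\mathbb R^n$,
$$u^\top\Sigma(z')u\le\mathbb E_{\pi_{z'}}\langle u,(I-S)z'\rangle^2\le\operatorname{dist}(z',V_0)^2\;u^\top(I-\bar S(z'))u.$$
If $\beta C_1^2\|y\|^2\le1/2$, it follows that $\nabla^2\chi(z')\succeq\frac12(I-\bar S(z'))$ on the segment $[z_k,z_l]$. The null space of $I-\bar S(z')$ is $V_0$. Since $\nabla\chi(z_k)=r=\nabla\chi(z_l)$, we conclude that $z_k-z_l\in V_0$. Hence $\pi_k=\pi_l$.

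**Part (b).** Equal kernels and (3) give $z_k-z_l\in V_0$. So all $J_k$ are equal and $\widehat y-Kf_1\in V_0$. By (5), $J_1\preceq I$, and hence $\operatorname{tr}\Sigma_1\le m/\beta$. Finally,
$$\mathbb E_{\pi_1}\|(I-S)\widehat y\|^2=K^2\,\mathbb E_{\pi_1}\|(I-S)(f_1-Sz_1)\|^2\le K^2\operatorname{tr}\Sigma_1.$$

**Part (c).** We show that a typical round is nearly a least squares fit and that its loss is nearly constant. A related trace argument for replicator dynamics appears in Kleinberg et al. (2009).

By (5), $\operatorname{tr}(J_kJ_l)\le m$. Expanding into nonnegative terms,
$$\beta\operatorname{tr}(\bar S_l\Sigma_k)+\beta\operatorname{tr}(\bar S_k\Sigma_l)+\beta^2\operatorname{tr}(\Sigma_k\Sigma_l)\le m.\tag{15}$$

Draw $S_k\sim\pi_k$ independently, with span $W$. Put $T=\sum_kS_kz_k$ and $e_k=S_kz_k-f_k$. Then $S_l(y-T)=-S_l\sum_{k\ne l}e_k$. Since $T\in W$ and $\kappa\Pi_W\preceq\sum_lS_l$,
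$$\mathbb E\|T-\Pi_Wy\|^2\le\frac1\kappa\sum_l\mathbb E\|S_l(y-T)\|^2=\frac1\kappa\sum_{k\ne l}\operatorname{tr}(\bar S_l\Sigma_k)\le\binom K2\frac m{\kappa\beta}.\tag{16}$$

Next, $y-T=r-\sum_ke_k$ and $r-e_k=(I-S_k)z_k$. So
$$\|y-T\|^2=\sum_k\|(I-S_k)z_k\|^2-(K-1)\|r\|^2+2\sum_{k<l}\langle e_k,e_l\rangle.$$
By (7), each term of the first sum exceeds its minimum by at most $2\Lambda/\beta$ in expectation. The terms $\langle e_k,e_l\rangle$ are centered and uncorrelated, with variances at most $m/\beta^2$ by (15).

Combine this with (16) and the identity $\|y-\Pi_Wy\|^2=\|y-T\|^2-\|T-\Pi_Wy\|^2$. For some constant $\ell_0$,
$$\mathbb E\big|\|y-\Pi_Wy\|^2-\ell_0\big|\le\frac1\beta\bigg(2K\Lambda+2\sqrt{\tbinom K2m}+\tbinom K2\frac m\kappa\bigg)\le\frac\Gamma\beta.$$

Let $W_*$ be a span whose residual sum of squares is nearest to $\ell_0$. Every other span is at least $\Delta/2$ away, so Markov's inequality gives $\mathbb P(W\ne W_*)\le2\Gamma/(\beta\Delta)$. By Theorem 1, this probability is the limiting frequency.

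Using $\|\Pi_W-\Pi_{W_*}\|_{\rm op}\le1$ and $\Delta\le\|y\|^2$,
$$\mathbb E\|T-\Pi_{W_*}y\|^2\le\frac{K^2m}{\kappa\beta}+\frac{4\Gamma\|y\|^2}{\beta\Delta}\le\frac{5\Gamma\|y\|^2}{\beta\Delta}.$$
The vector $T$ has mean $\widehat y$ and covariance $\sum_k\Sigma_k$, so this is (6). ∎

### B.2 Proof for Corollary 1

Once every cell is occupied, the ranges and spans are fixed subspaces of the functions on cells, and $m$ is constant. On these functions, $\|\cdot\|^2/n$ converges almost surely to the squared population norm.

The constant $\rho$ compares distances to fixed subspaces, so it can be taken bounded away from zero. The sums $\sum_kS_k$ have constant rank and convergent nonzero eigenvalues with positive limits, so the same holds for $\kappa$. Also $\|y\|^2/n$ converges.

Finally, $\Delta/n$ converges to its population analogue. This is positive unless the vector of cell means lies on one of finitely many proper quadrics. Apply parts (a) and (c) of Theorem 2. ∎

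## Appendix C: Proof for Theorem 3

**Geometry of stumps.** Sort the data by feature $j$. For a split with $u$ points on the left, put $\omega_u=\sqrt{u/(n-u)}$. Let $\psi_u$ equal $-1/(\omega_u\sqrt n)$ on the left and $\omega_u/\sqrt n$ on the right. This is a centered unit vector, and $S=S_0+\psi_u\psi_u^\top$.

Write $|v|_1=n^{-1/2}\|v\|_1\le\|v\|$. For $u\le u'$,
$$\langle\psi_u,\psi_{u'}\rangle=\frac{\omega_u}{\omega_{u'}}\ge\nu,\qquad|\psi_u-\psi_{u'}|_1\le2\Big(1-\frac{\omega_u}{\omega_{u'}}\Big).\tag{17}$$
The first identity is a direct calculation. For the second claim, the difference is centered and is positive only between the two cuts. Its norm is therefore twice that of its negative part, namely
$$2\Big(1-\frac{\omega_u}{\omega_{u'}}\Big)\frac{\sqrt{u(n-u)}+\sqrt{u'(n-u')}}{n}.$$

**Applying exclusion.** Let $u_0$ be a median of column $l$'s split position, given that it splits on $j$. Divide the stumps on feature $j$ into two sides, $A_+=\{u\ge u_0\}$ and $A_-=\{u<u_0\}$.

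For $A_+$, let $\bar\psi$ be the mean of $\psi_v$ under $\pi_l$, conditional on a split on $j$ with $v\le u_0$. For $A_-$, condition on $v\ge u_0$ instead. Each event has probability at least $p_{lj}/2$, so $J_l\succeq\bar S_l\succeq\frac12p_{lj}\bar\psi\bar\psi^\top$. By (5),
$$\operatorname{Var}_{\pi_k}\langle Sz_k,\bar\psi\rangle\le\frac1\beta\,\bar\psi^\top J_k\bar\psi\le\frac2{\beta p_{lj}}.\tag{18}$$

**Stumps on one side are close.** Take two centered stumps $c\psi_u$ and $c'\psi_{u'}$ fitted to $z_k$ on the same side. Put $\lambda=\langle\psi_u,\bar\psi\rangle$ and $\lambda'=\langle\psi_{u'},\bar\psi\rangle$, labeled so that $\lambda\ge\lambda'$.

On a fixed side, $\lambda$ is proportional to $1/\omega_u$ or to $\omega_u$. So (17) gives $\lambda'\ge\nu$ and $|\psi_u-\psi_{u'}|_1\le2(1-\lambda'/\lambda)$. With $D=|c\lambda-c'\lambda'|$, we claim that
$$|c\psi_u-c'\psi_{u'}|_1\le3\big||c|-|c'|\big|+2D/\nu.\tag{19}$$
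If $cc'\le0$, the left side is at most $|c|+|c'|\le D/\nu$. Otherwise it is at most $|c-c'|+2|c'|(1-\lambda'/\lambda)$, and $|c'|(\lambda-\lambda')\le\lambda|c-c'|+D$. This proves (19).

**Averaging.** Let $c_*=\max_S\|(S-S_0)z_k\|$. For a stump on side $A$, define
$$\iota(S)=3(c_*-|c|)+\frac2\nu\big|\langle Sz_k-f_k,\bar\psi\rangle\big|.$$
By (19), two stumps on that side are within $\iota(S)+\iota(S')$ of each other. Replace every stump on the side by the one with the smallest $\iota$. This changes $f_{kj}$ by at most $2\mathbb E_{\pi_k}[\iota\,\mathbf 1_A]$ in $|\cdot|_1$. Doing so on both sides produces a function $g$ with at most two jumps.

By (7), $\mathbb E(c_*-|c|)^2\le\mathbb E(c_*^2-c^2)\le2\Lambda/\beta$. Cauchy–Schwarz and (18) now give
$$|f_{kj}-g|_1\le6\sqrt{\frac{2\Lambda}\beta}+\frac4\nu\sqrt{\frac2{\beta p_{lj}}}\Big(\sqrt{\pi_k(A_+)}+\sqrt{\pi_k(A_-)}\Big)\le\frac{9\sqrt\Lambda+8\nu^{-1}\sqrt{p_{kj}/p_{lj}}}{\sqrt\beta}.$$
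Dividing by $\sqrt n$ proves the first claim. For the second, use $p_{k1}=1$ and $\Lambda\le\log n$, and sum over columns. ∎

## Appendix D: Proof for Theorem 4

Rescale $y$ so that $\beta=1$. Then $a_j\ge\delta\ge4K\ge8$ for $j\le K$, and $\log d\le\delta^2/8$.

Write $Q_jy=a_ju_j$ with $u_j$ a unit vector in $\operatorname{ran}Q_j$. Let $p_{kj}\in(0,1)$ be the mass of structure $j$ under $\pi_k$, and put $O_j=\sum_kp_{kj}/(1-p_{kj})$. Applying $Q_j$ to (3) gives $Q_jz_k=z_{kj}u_j$, with
$$z_{kj}=\frac{a_j}{(1-p_{kj})(1+O_j)}\in[0,a_j],\qquad\theta_j=\frac{O_j}{1+O_j},\qquad p_{kj}\propto e^{z_{kj}^2/2}.\tag{20}$$
Say that column $k$ *owns* $j$ if $p_{kj}z_{kj}^2>1$.

**Each structure has at most one owner.** We have
$$J_ku_j=\alpha_ku_j-p_{kj}z_{kj}\sum_{i\ne j}p_{ki}z_{ki}u_i,\qquad\alpha_k=1+(1-p_{kj})(p_{kj}z_{kj}^2-1)>0.$$
The off-diagonal coefficients are nonpositive for every column. Together with (5), this gives
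$$\alpha_k\alpha_l\le\langle J_ku_j,J_lu_j\rangle\le\sqrt{\alpha_k\alpha_l}\qquad(k\ne l).$$
So at most one $\alpha_k$ exceeds one.

**Each column owns at most one $j\le K$.** A column $l$ that does not own $j$ has $p_{lj}z_{lj}\le1$. Suppose $j\le K$ is owned by no column other than $k$. Then
$$z_{kj}=a_j-\sum_{l\ne k}p_{lj}z_{lj}\ge a_j-K\ge\tfrac34a_j.$$
For $i>j$ we have $z_{kj}-z_{ki}\ge\delta-K\ge\frac34\delta$. Hence
$$p_{ki}\le e^{-\delta a_j/4}\qquad(i>j).\tag{21}$$
In particular $p_{ki}z_{ki}^2\le a_j^2e^{-2a_j}<1$, so column $k$ owns no $i>j$.

**Each $j\le K$ has an owner.** Suppose $j$ has none. Then some column $l$ owns none of the first $K$ structures, and (21) applies to it. It gives $\sum_{i>j}p_{li}\le de^{-\delta^2/4}\le1/2$. The most likely $i\le j$ therefore has $p_{li}\ge1/(2K)$ and $z_{li}\ge z_{lj}\ge3K$. So $l$ owns $i$, a contradiction.

**Concentration.** Relabel so that column $k$ owns $k$. We prove $1-p_{kk}\le e^{-\delta a_k/8}$ by induction on $k$. For $i<k$, (20) and the induction hypothesis give
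$$z_{ki}=(1-p_{ii})z_{ii}+p_{ki}z_{ki}\le a_ie^{-a_i}+1\le2.$$
Hence $z_{kk}^2-z_{ki}^2\ge\frac9{16}a_k^2-4\ge\frac12\delta a_k$. With (21), this shows $p_{ki}\le e^{-\delta a_k/4}$ for all $i\ne k$. Summing over $i$ completes the induction.

Finally, (20) gives $1-\theta_k\le1-p_{kk}\le\varepsilon$ for $k\le K$, and $\sum_{j>K}\theta_j\le\sum_{j>K}O_j\le2K\varepsilon$. ∎

## Appendix E: Proof for Corollary 2

**Selection.** Balance gives $Q_iQ_j=0$ for $i\ne j$. It also gives $L\le\sqrt n$, and orthogonality gives $dL\le2n$. Let $\widetilde f$ replace each $g_j$ by its bin averages, so that $\|f^\star-\widetilde f\|_\infty=O(1/L)$.

The largest absolute bin mean of the noise is $O_p(\sqrt{L\log n/n})=o_p(1)$. So, uniformly in $j$, $\|Q_jy\|/\sqrt n$ tends in probability to the standard deviation of $g_j$ for $j\le K$, and to zero otherwise.

Thus $\delta^2/n$ has a positive limit. With probability tending to one, Theorem 4 applies and selects the active features, and $\varepsilon=o_p(n^{-1/2})$.

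**Weights.** Let $q_j=s_j(x)-\mathbf 1/n$, where $s_j$ is the structure vector of tree $j$. These vectors are orthogonal, with $\|q_j\|^2=(L-1)/n$. With $\bar p_j=K^{-1}\sum_kp_{kj}$, the formulas of Section 4 become
$$w^C=\frac{\mathbf 1}n+\sum_j\theta_jq_j,\qquad w^P=\frac{\mathbf 1}n+\sum_j\frac{K\bar p_j}{1+(K-1)\bar p_j}\,q_j.$$
Theorem 4 gives $\sum_j|\bar p_j-K^{-1}\mathbf 1\{j\le K\}|\le2\varepsilon$. Since $L\to\infty$, the ratio of norms tends to $K/(2K-1)$.

**Normality.** The deterministic vector $w^*=\mathbf 1/n+\sum_{j\le K}q_j$ has $\|w^*\|^2\sim KL/n$ and $\|w^*\|_\infty=O(L/n)$. The Lindeberg–Feller theorem gives $\langle w^*,\epsilon\rangle/\|w^*\|\xrightarrow{d}\mathcal N(0,\sigma^2)$.

We have $\langle w^*,\widetilde f\rangle=\widetilde f(x)$ and $\|w^*\|_1\le2K+1$. So the bias of $\langle w^*,y\rangle$ is $O(1/L)$, which is $o(\|w^*\|)$ because $n/L^3\to0$.

Lastly, $\|w^C-w^*\|\le3K\varepsilon\sqrt{L/n}$ and $\|y\|=O_p(\sqrt n)$. Hence $\widehat f(x)-\langle w^*,y\rangle=o_p(\|w^*\|)$ and $\|w^C\|/\|w^*\|\xrightarrow{p}1$. Slutsky's theorem gives the central limit theorem and both coverage limits. ∎
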